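# Oblivious Bandit Convex Optimisation in Õ(n + d⁵) Time or with Õ(d²) Distinct Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the work needed for $\sqrt n$ regret in $d$-dimensional bandit convex optimisation with bounded losses, an oblivious adversary and a constraint set given by a membership oracle. Our first algorithm has regret $\tilde O(d^{1.5}\sqrt n)$, the best known rate. Over the whole game it uses $\tilde O(n+d^5)$ real arithmetic operations and $\tilde O(d^3)$ distinct actions and membership queries. Our second algorithm has regret $\tilde O(d^{10}\sqrt n)$ and uses $\tilde O(d^2)$ distinct actions and membership queries. Up to logarithms, that many actions are already needed to minimise one fixed function without noise. All bounds hold with high probability and depend polylogarithmically on the aspect ratio of the constraint set.

## 1 Introduction

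Let $K\subset\mathbb R^d$ be a convex body with $\mathbb B(1)\subset K\subset\mathbb B(\rho)$, where $\mathbb B(r)$ is the centred ball of radius $r$. The learner knows $\rho$ and the horizon $n\ge2$, and has an exact membership oracle for $K$. Before play starts, an adversary fixes convex functions $\ell_1,\dots,\ell_n:K\to[0,1]$. In round $t$ the learner picks $A_t\in K$ and observes $\ell_t(A_t)+\varepsilon_t$, where $\varepsilon_t$ is subgaussian noise. The regret is
$$\mathrm{Reg}_n=\sup_{x\in K}\sum_{t=1}^n\big(\ell_t(A_t)-\ell_t(x)\big).$$

Fokkema, van der Hoeven, Lattimore and Mayo [2024] obtained regret $\tilde O(d^{3.5}\sqrt n)$ with an online Newton method, and the exponent has since fallen to $1.5$. In every round these methods draw a new point, consult $K$ and update a $d\times d$ matrix. An offline solver needs only $\mathrm{poly}(d,\log n)$ such steps to reach accuracy $1/\sqrt n$. We show that this is also enough for the best known adversarial regret, and we determine up to logarithms how few distinct actions are compatible with $\mathrm{poly}(d)\sqrt n$ regret.

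**Theorem 1.** *There is an algorithm such that, for any losses fixed in advance, with probability at least $1-\delta$,*
$$\mathrm{Reg}_n=\tilde O(d^{1.5}\sqrt n),$$
*and in total it plays $\tilde O(d^3)$ distinct actions, makes $\tilde O(d^3)$ membership queries and performs $\tilde O(n+d^5)$ operations.*

An operation is a step of real arithmetic, an elementary function, or a scalar uniform or Gaussian draw. Each action is written out once and afterwards named by its index. For $n\ge d^5$, the amortised cost of a round is therefore polylogarithmic.

**Theorem 2.** *There is an algorithm such that, for any losses fixed in advance, with probability at least $1-\delta$,*
$$\mathrm{Reg}_n=\tilde O(d^{10}\sqrt n),$$
*and in total it plays $\tilde O(d^2)$ distinct actions and makes $\tilde O(d^2)$ membership queries.*

The exponent $2$ in the number of actions is optimal. If the loss is fixed and there is no noise, repeating an action reveals nothing, and the average action has error at most $\mathrm{Reg}_n/n$. Zhang et al. [2026] show that randomised algorithms need $\tilde\Omega(d^2)$ exact evaluations to minimise a Lipschitz convex function on the unit ball to accuracy $c/\sqrt d$. Taking $n$ polynomial in $d$ gives the claim. Vempala [2026] proves the corresponding $\tilde\Omega(d^2)$ bound on membership queries for offline linear optimisation. We claim no running time for Theorem 2.

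**Notation.** Let $D=d+1$ and $L=\lceil C_0\log(2nd\rho/\delta)\rceil$, where $C_0$ is a large universal constant. The notation $\tilde O$ hides powers of $L$. The constants in $O(\cdot)$ and the positive constants $c$ are universal and independent of $C_0$. A quantity is *polynomial* if it is at most $(nd\rho L)^{O(1)}$. An event holds *whp* if it fails with probability $O(e^{-cL})$. We use polynomially many such events, so all of them hold with probability at least $1-\delta$. An algorithm that meets an undefined step or exceeds its budget plays $0$ for the rest of the game.

**Related work.** Polynomial-time $\sqrt n$ regret is due to Bubeck, Eldan and Lee [2017]. Fokkema et al. [2024] build on the Newton method of Lattimore and György [2023]. The rate $\tilde O(d^{1.5}\sqrt n)$ is proved by Bakhtiari et al. [2026] and He and Zhang [2026], who also credit a preprint of mt0-svg. He and Zhang use $O(d^2)$ operations and up to two evaluations of the Minkowski functional per round, after repositioning $K$. These results allow adaptive adversaries, which ours do not. Rajaraman and Han [2026] prove a lower bound of $d^{4/3}\sqrt n$ at long horizons.

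For linear losses, Kalai and Vempala [2005] use order $\sqrt n$ optimisation calls with full information. With bandit feedback, Ito et al. [2019] use polylogarithmically many calls in the stochastic case and linearly many in the adversarial case. Hazan and Li [2016] play convex bandits on grids whose size is at least exponential in $d$.

Several ingredients have precedents:

- Conic lifting appears in Abernethy, Bartlett and Hazan [2011] and Grand-Clément, Kwon and Orabona [2026]. The perspective function underlies the extension of Fokkema et al.
- Lemma 3(c) is a relative of the regret switching lemma of Bakhtiari et al.
- Updating a Gaussian from weighted samples is standard in evolution strategies.
- Finite differences at a random point are used by Lee, Sidford and Vempala [2018].

**Noise.** Conditionally on the past, the learner's randomness so far and $A_t$, we assume $\mathbb E[\varepsilon_t]=0$ and $\mathbb E[\exp(\varepsilon_t^2)]\le2$. The learner clips its observation to $Y\in[-\sqrt L,\sqrt L]$ and keeps only a random bit with mean $\frac12+Y/(2\sqrt L)$. The conditional mean of this bit is within $e^{-cL}$ of $\frac12+\ell_t(A_t)/(2\sqrt L)$, which is another convex loss. By coupling, and at the price of a factor $2\sqrt L$ in the regret, we assume from now on that playing $x$ in round $t$ returns an independent Bernoulli bit with mean $\ell_t(x)$.

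## 2 Overview of the analysis

Both algorithms work in phases and update their model only between phases.

**Hedging pays for new points.** A sample becomes stale when the cumulative losses of its points drift apart. By that time, a standard bandit algorithm run on a few of the points has beaten their average. Each resampling is thus accompanied by a gain. After lifting the problem to a cone, this gain lowers a potential of bounded range, which limits the number of phases. The lifting also removes the need for focus regions and restarts.

**Steep losses.** The loss accumulated in a phase may be enormous on a region that a small sample barely sees. Algorithm 1 therefore measures how the exponential of the loss tilts a Gaussian. The tilted moments can be estimated from $\tilde O(d)$ points, and $\tilde O(d^2)$ phases suffice.

**From $d^3$ to $d^2$.** Algorithm 2 replaces the Gaussian by a soft centre-of-gravity method, which needs only $\tilde O(d)$ phases. Each phase can afford $\tilde O(d)$ points, and hence only a few gradients. Curvature encountered elsewhere is recorded by measuring a gradient on one random stretch of time and weighting it up. The model keeps a margin that absorbs the resulting error.

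## 3 Conic lifting

Let $e_1,\dots,e_D$ be the standard basis and $e=e_D$. Define
$$\mathcal C=\{\eta(x,1):\eta\ge0,\ x\in K\},\qquad f_t(\eta(x,1))=\eta\,\ell_t(x),$$
with $f_t=\infty$ outside $\mathcal C$. Then $f_t$ is sublinear, meaning convex and positively homogeneous. Playing $\eta(x,1)$ means playing $x$. If $g$ is a subgradient of a sublinear function $\phi$ at $y$, then
$$\langle g,y\rangle=\phi(y)\qquad\text{and}\qquad\langle g,z\rangle\le\phi(z)\quad\text{for all }z.\tag{1}$$

Fix $x_\star\in(1-1/n)K$ whose cumulative loss is within $2$ of the infimum over $K$. Such a point exists by convexity. The *comparators* are the points $(x,1)$ with $x\in\{x_\star,0,e_1/2,\dots,e_d/2\}$.

## 4 Surrogate gradient and Hessian

Let $\theta=1/L$, let $W$ be standard Gaussian in $\mathbb R^D$ and let $\phi:\mathbb R^D\to(-\infty,\infty]$ be sublinear. Given $\mu\in\mathbb R^D$, put $h(W)=\exp(-\phi(\mu+W))$. Let $q$ be the law with density $h/\mathbb Eh$ relative to that of $W$, and define
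$$g=-\mathbb E_qW,\qquad H=I-\mathrm{Cov}_q(W).$$

**Lemma 3.** *Suppose that*
$$\zeta:=\mathbb E(1-h)_+\le3\theta\qquad\text{and}\qquad\mathbb E(h-1)_+^2=O(\theta^3).\tag{2}$$
*Then:*

*(a) $0\preceq H\preceq I$ and $\|g\|^2=O(\theta^{3/2})$.*

*(b) $\langle g,\mu\rangle+2\operatorname{tr}H\ge c\zeta-O(\theta^{3/2})$.*

*(c) $\phi(v)\ge\langle g,v\rangle+\alpha\,v^\top Hv-e^{-L}$ for all unit vectors $v$ and all $\alpha\in[0,\theta]$.*

The proof is in Appendix A.

## 5 Algorithm

**Constants.** In Sections 5 and 6 and Appendix B,
$$\lambda=\frac1{DL^6},\quad R=DL^4,\quad k=L^7,\quad m=DL^9,\quad\gamma=L^{-5},\quad p=\frac\gamma m,$$
$$n_0=\left\lceil\frac n{R^2}+\frac Lp\right\rceil,\qquad\bar\eta=\gamma\sqrt{p/n_0}.$$

**Algorithm 1.** Start with $\mu=0$ and $B=\frac{\bar\eta}{2R}\operatorname{diag}(\rho,\dots,\rho,1)$. Each phase produces a vector $\hat g$ and a symmetric matrix $\hat H$, and then updates
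$$\mu\leftarrow(I+\lambda\hat H)^{-1}(\mu-\hat g),\qquad B\leftarrow B(I+\lambda\hat H)^{-1}.$$
Let $\eta=\langle e,B\mu\rangle$. There are three types of phase, and only the last uses any rounds.

*Type I.* If $\eta<L\|B^\top e\|$, let $v_0=B^\top e/\|B^\top e\|$ and output $\hat g=-\theta^2v_0$ and $\hat H=\theta v_0v_0^\top$.

Otherwise draw $k+m$ independent *arms* $Z_i=B(\mu+W_i)=\eta_i(x_i,1)$, with $W_i$ standard Gaussian. The first $k$ are *scouts* and the others are *surveyors*.

*Type II.* If more than $\theta k$ scouts have $x_i\notin K$, use bisection to find $\Lambda\ge1$ such that exactly $\theta k$ scouts lie outside $\Lambda K$. Give surveyor $i$ the weight $\hat h_i=\mathbf 1\{x_i\in\Lambda K\}$.

*Type III.* Otherwise retire all arms outside $K$ and call the others active. Start Exp3.P with horizon $n_0$ and failure probability $e^{-L}$ on the scouts in $K$. Set $N_0=\dots=N_{k+m}=0$ and repeat:

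1. Draw a label, equal to each $i\ge1$ with probability $p$ and to $0$ with probability $p_0=1-(k+m)p$.
2. If the label is an active arm $i$, play $x_i$ and add the bit to $N_i$. Otherwise play a scout drawn from Exp3.P. If the label is $0$, pass the bit to Exp3.P and add it to $N_0$.
3. Set $b=\theta^3/\eta+N_0/p_0$ and $\hat r_i=-N_i\log(1-\eta_i/p)-\eta_ib$. Retire arm $i$ if $\hat r_i\ge L$. Retirement does not affect Exp3.P.
4. Give each scout the score $1$ if it is retired and $\min(1,(\hat r_i)_+)$ otherwise. Stop if the average score is at least $\theta$, if the phase has lasted $n_0$ rounds, or if the game is over.

Give surveyor $i$ the weight $\hat h_i=e^{-\hat r_i}$ if it is active and $0$ otherwise.

In types II and III, $-\hat g$ and $I-\hat H$ are the mean and covariance of the surveyors' $W_i$ under the normalised weights.

**Computation.** A phase needs $\tilde O(d)$ points, $\tilde O(d)$ membership queries and $\tilde O(d^3)$ operations, apart from its rounds. A round needs $\tilde O(1)$ operations, because there are only $k$ scouts and only the labelled arm can retire.

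## 6 Proof of Theorem 1

Associate a sublinear function $r$ with each phase, equal to $\infty$ outside the indicated cone:

- In type I, $r=0$ on $\mathcal C$.
- In type II, $r=0$ on the cone over $\Lambda K$.
- In type III, $r(z)=\sum_t\xi_tf_t(z)-b\langle e,z\rangle$ on $\mathcal C$. The sum is over the phase, $b$ has its final value, and $\xi_t$ is $1/\gamma$ if the label is a surveyor and $0$ otherwise.

Let $\phi(y)=r(By)$. In types II and III, define $g,H$ as in Section 4. In type I, let $(g,H)=(\hat g,\hat H)$. A phase is *productive* unless it has type III and ends with average score below $\theta$.

The conclusions of Lemma 3 hold in type I with $\zeta=\theta$. Part (a) is clear, and $\langle v_0,\mu\rangle<L$ gives $\langle g,\mu\rangle+2\operatorname{tr}H\ge\theta$. For (c), if $\phi(v)$ is finite then $s=\langle v_0,v\rangle\in[0,1]$, and $-\theta^2s+\alpha\theta s^2\le0$.

**Step 1: Concentration.** The following lemma is proved in Appendix B.

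**Lemma 4.** *Suppose a phase of type II or III starts with $\eta\le\bar\eta$, $\|\mu\|\le R$ and $\|B\|,\|B^{-1}\|\le e^{L/4}$. Then whp:*

*(a) Condition (2) holds, and $\zeta\ge\theta/4$ if the phase is productive.*

*(b) In type II the bisection takes $O(L)$ steps. In type III the learner's total loss is at most $b$.*

*(c) $\|\hat H\|=O(1)$. For a unit vector $v$ chosen before the phase, each of $\langle\hat g-g,v\rangle$ and $v^\top(\hat H-H)v$ has the form $X+O(\lambda)$. Given the past, $X$ is centred and subgaussian with variance proxy $O(\lambda/L)$.*

Index phases by $j$ and let $J=LR^2$. We prove by induction that whp
$$j\le J,\quad\|\mu_j\|\le R/2,\quad\|B_j^{-1}\|\le e^{L/4},\quad\|B_j^\top e_i\|\le2\|B_1^\top e_i\|\ \text{ for all }i.\tag{3}$$
These conditions imply the hypotheses of Lemma 4. All martingales below are stopped when the induction first fails.

Applying Lemma 4(c) to the basis vectors gives $\|\hat g-g\|=O(\sqrt{D\lambda})$, so $\|\hat g\|^2=O(\theta^{3/2})$. Moreover, for predictable unit vectors $v_j$ and predictable $|a_j|\le1$, whp all partial sums satisfy
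$$\Big|\sum_ja_j\langle\hat g_j-g_j,v_j\rangle\Big|+\Big|\sum_ja_jv_j^\top(\hat H_j-H_j)v_j\Big|=O(J\lambda+\sqrt{J\lambda})=O(R/L).\tag{4}$$

Suppose (3) holds up to phase $j$. The update gives $\|\mu_{j+1}\|\le R$. In each phase, $\log\|B^\top e_i\|$ changes by $-\lambda v^\top\hat Hv+O(\lambda^2)$, where $v$ is the direction of $B^\top e_i$. By (4) and $H\succeq0$, its total increase is $O(\lambda R/L+J\lambda^2)=O(L^{-3})$. This proves the last part of (3) for $j+1$.

**Step 2: Comparators.** For a comparator $z$, define
$$u_j=B_j^{-1}z,\qquad S_j=3R\|u_1\|+\sum_{i<j}r_i(z)+\langle\mu_j,u_j\rangle.$$
The updates give $u_{j+1}=(I+\lambda\hat H_j)u_j$ and $S_{j+1}-S_j=\phi_j(u_j)-\langle\hat g_j,u_j\rangle$.

Suppose that $S_j\ge\omega_j\|u_j\|$ with $\omega_j\in[2R,4R]$, as holds for $\omega_1=3R$. Put $v=u_j/\|u_j\|$ and
$$E_j=\langle\hat g_j-g_j,v\rangle+\lambda\omega_jv^\top(\hat H_j-H_j)v.$$
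Lemma 3(c), with $\alpha=\lambda\omega_j\le4\theta^2$, yields
$$S_{j+1}/\|u_j\|\ge\omega_j(1+\lambda v^\top\hat H_jv)-E_j-e^{-L}.$$
Also $\|u_{j+1}\|/\|u_j\|=1+\lambda v^\top\hat H_jv+O(\lambda^2)$. Dividing shows that we may take $\omega_{j+1}=\omega_j-E_j-O(\lambda)$. By (4), $\omega_{j+1}=3R+O(R/L)$, so it stays in $[2R,4R]$. Since $\|\mu_{j+1}\|\le R$,
$$R\|u_{j+1}\|\le3R\|u_1\|+\sum_{i\le j}r_i(z).\tag{5}$$
The sum is at most $n/\gamma$, so $\|B_{j+1}^{-1}z\|$ is polynomial for every comparator. Taking differences of comparators gives $\|B_{j+1}^{-1}\|\le e^{L/4}$.

**Step 3: Number of phases.** Let
$$\Psi_j=\tfrac12\|\mu_j\|^2+\tfrac2\lambda\log\det(B_jB_1^{-1}).$$
Since $\lambda R=\theta^2$ and $\lambda D=\theta^6$, Taylor expansion gives
$$\Psi_{j+1}-\Psi_j=-\langle\hat g_j,\mu_j\rangle-\lambda\mu_j^\top\hat H_j\mu_j-2\operatorname{tr}\hat H_j+O(\theta^{3/2}).$$
By (4), removing the hats changes the sum over phases by $O((R+\lambda R^2+D)R/L)=O(\theta R^2)$. At most $R^2+1$ phases are unproductive, because $n_0\ge n/R^2$. Lemma 3(a,b) therefore gives
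$$\Psi_{j+1}\le-c\theta j+O(\theta R^2).$$
Step 2 gives $\Psi_{j+1}\ge\frac12\|\mu_{j+1}\|^2-DL/\lambda$, and $DL/\lambda=\theta R^2$. Hence
$$\tfrac12\|\mu_{j+1}\|^2+c\theta j=O(\theta R^2).$$
This completes the induction and shows that there are $O(R^2)=\tilde O(d^2)$ phases. The counts of actions, queries and operations follow.

**Step 4: Regret.** Apply (5) to $(x_\star,1)$ after the final phase and use Lemma 4(b):
$$\sum_{t=1}^n\ell_t(A_t)\le\sum_{t=1}^n\xi_t\ell_t(x_\star)+9R^2/\bar\eta.$$
The $\xi_t$ are independent with mean $1$, so removing them costs $O(\sqrt{nL}/\gamma)$ whp. Also $R^2/\bar\eta=\tilde O(d^{1.5}\sqrt n+d^3)$. The theorem follows because $\mathrm{Reg}_n\le n$ and $\min(n,d^3)\le d^{1.5}\sqrt n$. ∎

## 7 A cutting plane algorithm

**Constants.** In Sections 7 and 8,
$$\kappa=L^{-4},\quad\beta=\frac{\kappa^3}D,\quad\nu=\frac{\kappa^4}{D^2},\quad\sigma=\frac{\kappa^7}{D^4},\quad\bar\eta=\frac{\kappa^{16}}{D^8\sqrt n},\quad Q=\Big[-\frac{\kappa^2}D,\frac{\kappa^2}D\Big]^D.$$

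**The model.** The algorithm maintains a finite sublinear function $F$, positive away from zero. Initially $F(z)=\|z\|/\rho$. During a phase we use linear coordinates in which the density proportional to $e^{-F}$ has identity covariance, and call its mean $\mu$. The vector $e$ now represents the original last coordinate, and we write $\eta_y=\langle e,y\rangle$ and $\eta=\eta_\mu$.

A phase outputs a vector $b$ and at most two vectors $a$, called *cuts*. The update is
$$F(z)\leftarrow F(z)+\langle b,z\rangle+\sum_a\chi(\langle a,z\rangle),\qquad\chi(s)=\max(s,s/2).$$

**Lemma 5.** *(a) $\|z\|\le2F(z)$ for all $z$, and $\|\mu\|\le2D$.*

*(b) Suppose $s=\|b\|+\sum_a\|a\|$ is below a small constant and each cut has $\langle a,\mu\rangle\ge-\|a\|/L$. Then $F$ stays positive, and $\log\int e^{-F}$ changes by at most $-\langle b,\mu\rangle-c\sum_a\|a\|+O(s^2)$.*

**Finite differences.** Let $v_1,\dots,v_D$ be the current coordinate basis. The *stencil* at $y$ consists of $y$ and the points $y\pm\sigma v_i$. Write $\nabla_\sigma\phi(y)$ for the vector of central difference quotients, and
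$$\operatorname{rough}(\phi,y)=\frac1\sigma\sum_i\big(\phi(y+\sigma v_i)+\phi(y-\sigma v_i)-2\phi(y)\big).$$
Roughness is additive in $\phi$ and vanishes for linear $\phi$. For convex $\phi$ it is nonnegative, and it bounds the distance from $\nabla_\sigma\phi(y)$ to any subgradient at $y$.

**Lemma 6.** *Let $\phi$ be convex and polynomially bounded on a convex domain, and let $y'$ be uniform on $y+Q$. With probability at least $0.9$, either the stencil at $y'$ leaves the domain or*
$$\operatorname{rough}(\phi,y')\le\tfrac\nu{10}\big(1+\|\nabla_\sigma\phi(y')\|\big).$$

Both lemmas are proved in Appendix C.

**Separation.** Lee, Sidford and Vempala [2018] implement weak separation for $K$, with tolerance and failure probability $e^{-L}$, using $O(dL)$ membership queries. Given $x\notin K$, apply this to $(1+\frac1{4n})x$. It yields $u\ne0$ with $\langle u,x'\rangle\le\langle u,x\rangle$ for all $x'\in(1-1/n)K$. Thus a point $y\notin\mathcal C$ with $\eta_y>0$ gives a *separation cut* $a$ with $\|a\|=\kappa^2$, $\langle a,y\rangle=0$ and $\langle a,z\rangle\le0$ for every comparator $z$.

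**Algorithm 2.** If $\eta<\|e\|/L$, the phase outputs only the cut $-\kappa^2e/\|e\|$. Otherwise, if $\eta>\bar\eta$, it outputs only the cut $\kappa^2e/\|e\|$, which we call *paid*. In the remaining case it runs a main process and an audit.

*Main process.* Draw $y_0$ uniformly from $\mu+Q$, and draw independent uniform unit vectors $u_1,\dots,u_L$. If the stencil at $y_0$ leaves $\mathcal C$, output only a separation cut. Otherwise define
$$r_t(z)=f_t(z)-\eta_zf_t(y_0)/\eta_{y_0},\qquad r_I=\sum_{t\in I}r_t.$$

A *monitored* point is played with probability $\beta$ in each round. Importance weighting its bits and those of $y_0$ gives an unbiased estimate $\hat r_t(y)$. The stencil at $y_0$ is monitored throughout. Put $\hat G_I=\nabla_\sigma\hat r_I(y_0)$. Omitting $I$ means the phase so far.

Time is divided into *blocks*. At the start of a block, form the $2L$ *candidates* $y_0-L\hat G\pm\kappa u_i$ and monitor them until it ends. Run a fresh copy of exponential weights, tuned for horizon $n$, on their estimates $\hat r_t$. If its distribution is $P_t$, candidate $y$ is played with additional probability $P_t(y)\eta_y/(4\eta)$. Unused probability goes to $y_0$. Bits from these last two kinds of play are discarded.

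A block $I$ ends in one of two ways:

- It is *sloped* once $\kappa\max_i|\langle\hat G_I,u_i\rangle|\ge L\beta$.
- Otherwise it is *curved* once $\hat r_I(y)-\langle\hat G_I,y-y_0\rangle\ge\beta$ for some candidate $y$.

The phase ends, possibly in mid-block, as soon as:

1. a new candidate lies outside $\mathcal C$, in which case a separation cut is output;
2. $\|\hat G\|\ge\kappa^{3/2}$;
3. $D$ blocks have ended;
4. $\operatorname{rough}(\hat r,y_0)\ge\nu$; or
5. the game is over.

With $N$ the number of sloped blocks, output $b=\hat G+\Gamma e/\eta$, where
$$\Gamma=\tfrac L8\|\hat G\|^2+\tfrac L4\beta N-\sqrt L\,\kappa^3.$$

*Audit.* Choose a target $(I,y,M)$ independently of the main process:

- With probability $1/2$, $I$ is the whole phase, $y=\mu$ and $M=1$.
- Otherwise $I$ is the block with a uniform index in $\{1,\dots,D\}$, $y$ is a uniformly chosen candidate of that block, and $M=D$. If the block never starts, the audit does nothing.

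Draw $y'$ uniformly from $y+Q$ and $l$ uniformly from $\{0,\dots,L-1\}$. If the stencil at $y'$ leaves $\mathcal C$, output a separation cut. Otherwise play each stencil point with probability $2^{-l}\beta$ during $I$, and so estimate $2^{-l}r_I$ there. Abandon the audit if any running estimate reaches $1$. If it is not abandoned, form the estimate $a$ of
$$\tfrac M4\,2^{-l}\big(\nabla_\sigma r_I(y')-\hat G_I\big).$$
Output $a$ as a cut if $\kappa^2/64\le\|a\|\le\kappa^2/8$ and the estimated value of $\operatorname{rough}(2^{-l}r_I,y')$ is at most $\nu$.

The audit takes its rounds from the unused probability, so it has no effect on the main process.

## 8 Proof of Theorem 2

We analyse the first $J=DL/\kappa^3$ phases and show that the game ends within them.

**Step 1: Basic bounds.** Choose $g_t\in\partial r_t(y_0)$, and let $G_I=\sum_{t\in I}g_t$ and $\phi_I=r_I-\langle G_I,\cdot\rangle$. By (1), $\langle G_I,y_0\rangle=0$. The function $\phi_I$ is sublinear, nonnegative, zero at $y_0$, and nondecreasing in $I$.

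All points played are within $2\kappa$ of $y_0$ and $3\kappa$ of $\mu$, so $\eta_y\in[\eta/2,2\eta]$. By Azuma's inequality, whp every estimate of $r_I(y)$ or $2^{-l}r_I(y)$ has error
$$O(\bar\eta\sqrt{nL}/\beta)\le\kappa^{12}/D^7.$$
The same bound covers the change in one round and the regret of exponential weights, measured with the true $r_t$. Estimated difference quotients and roughness therefore have error $O(\kappa\nu)$. Rule 4 now gives $\|\hat G_I-G_I\|\le2\nu$.

Given $y_0$, the vector $G_I$ for each fixed interval is independent of the $u_i$. Hence whp $\max_i|\langle G_I,u_i\rangle|\ge\|G_I\|/(2\sqrt D)$ for all intervals. The stopping rules imply that every block and each of its candidates satisfy
$$\|G_I\|\le4L\kappa^2/\sqrt D,\qquad\phi_I(y)\le2\beta.\tag{6}$$

A measured audit cut satisfies
$$\big\|a-\tfrac M42^{-l}a_0\big\|=O(D\nu)\quad\text{for }a_0\in\partial\phi_I(y').\tag{7}$$
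By (1), $\langle a_0,y'\rangle\ge0$. Since $\|\mu\|\le2D$, it follows that $\langle a,\mu\rangle\ge-O(\kappa\|a\|+D^2\nu)\ge-\|a\|/L$. The other cuts satisfy this inequality by construction. Also $\|b\|=O(\kappa^{3/2})$, so Lemma 5(b) applies in every phase.

**Step 2: Loss in a phase.** Write $\hat G_{<I}$ for the value of $\hat G$ at the start of block $I$. By (6),
$$\min_yr_I(y)\le-L\langle G_I,\hat G_{<I}\rangle-\kappa\max_i|\langle G_I,u_i\rangle|+2\beta,$$
where the minimum is over candidates. Sum over blocks, using $2\sum_I\langle G_I,G_{<I}\rangle=\|G\|^2-\sum_I\|G_I\|^2$ and $L\sum_I\|G_I\|^2=O(\kappa^3)$:
$$\sum_I\min_yr_I(y)\le-\tfrac L2\|\hat G\|^2-L\beta N+O(\kappa^3).$$

Playing $y$ instead of $y_0$ costs $r_t(y)/\eta_y$. Thus exponential weights costs at most $1/(4\eta)$ times the right-hand side. Each of the $O(D)$ stencil points costs $O(\beta/\eta)$, using the abandonment rule for the audit. By (6), each of the $O(LD)$ monitored candidates costs $O(\beta/(L\eta))$. With $x_0$ the action represented by $y_0$, Azuma's inequality gives
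$$\sum_t\big(\ell_t(A_t)-\ell_t(x_0)\big)\le-\Gamma/\eta.\tag{8}$$

**Step 3: Regret.** Fix a comparator $z=(x,1)$. Let $\|z\|_j$ be its norm in phase $j$ and put $V_j=F_j(z)+F_j(-z)$. Then
$$V_j=2F_1(z)+\tfrac12\sum_a|\langle a,z\rangle|,$$
where the sum is over earlier cuts. By Lemma 5(a), $\|z\|_j\le2V_j$ and $V_j\le V_{j+1}\le2V_j$. Since $\chi(s)=\frac32s_+-\frac12|s|$,
$$F_{j+1}(z)+V_{j+1}=3F_1(z)+\sum_{i\le j}\langle b_i,z\rangle+\tfrac32\sum_a\langle a,z\rangle_+.\tag{9}$$

Separation cuts and cuts along $-e$ contribute nothing to the last sum. A paid cut contributes $\kappa^2/\|e\|\le2D\kappa^2/\bar\eta$. All paid cuts together therefore contribute $\tilde O(d^{10}\sqrt n)$.

For the audit of phase $i$, define
$$X_i=\min\big(\tfrac M4\phi_I(z),\ \kappa^2\|z\|_i\big),$$
with $X_i=0$ if there is no target. By (1) and (7), a measured cut has $\langle a,z\rangle_+\le X_i+O(D\nu)\|z\|_i$. Let $\phi^i$ be $\phi_I$ for the whole phase. Since $\phi_I$ is additive over blocks, the mean of $X_i$ given the past and the main process is at most $\phi^i(z)/4$.

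For adapted variables in $[0,s]$, with probability at least $1-e^{-L}$, every partial sum is at most twice the sum of conditional means plus $sL$. Apply this to $X_i\mathbf 1\{V_i\le2^uV_1\}$ for $u=0,\dots,J$. Whp,
$$\sum_{i\le j}X_i\le\tfrac12\sum_{i\le j}\phi^i(z)+4L\kappa^2V_j.$$

In (9), this error and the gradient errors total $O(L\kappa^2+JD\nu)V_j\le V_{j+1}$. In each phase,
$$\langle G,z\rangle+\phi^i(z)=\sum_t(\ell_t(x)-\ell_t(x_0)).$$
Combining this with (8) and $F_1(z)\le2$ gives
$$0\le F_{j+1}(z)\le\tilde O(d^{10}\sqrt n)-\sum_t\big(\ell_t(A_t)-\ell_t(x)\big),\tag{10}$$
where the sum covers the first $j$ phases.

**Step 4: Audits find curvature.** Condition on the main process and the target. Call $y'$ *good* if its stencil leaves $\mathcal C$, or if it satisfies the inequality in Lemma 6 for $\phi_I$ and has $M\|\nabla_\sigma\phi_I(y')\|\ge\kappa^2/4$. We apply Lemma 6 on the part of $\mathcal C$ within $3\kappa$ of $\mu$.

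A good point produces a cut for at least one value of $l$. This is clear if its stencil leaves $\mathcal C$. Otherwise the difference quotients are polynomially bounded, so some $l$ satisfies
$$\tfrac M42^{-l}\|\nabla_\sigma\phi_I(y')\|\in(\kappa^2/32,\ \kappa^2/16].$$
The roughness of $2^{-l}\phi_I$ is then at most $\nu/5$. Convexity and $\phi_I(y_0)=0$ show that $2^{-l}\phi_I=O(\kappa^3)$ on the stencil. By monotonicity this also holds at earlier times, and the linear part of $r_I$ is $O(\kappa)$ there. The audit is therefore not abandoned, and it passes both tests.

There are two situations in which $y'$ is good with probability at least $0.4$.

First, suppose $I$ is curved and $y$ is the candidate that ended it, so $\phi_I(y)\ge0.9\beta$. By convexity and the symmetry of $Q$, we have $\phi_I(y')\ge\phi_I(y)$ with probability at least $1/2$. Any subgradient at such a point has norm at least $0.9\beta/(2\kappa)=0.45\kappa^2/D$. Intersect this event with that of Lemma 6.

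Second, let $T(y)$ be the first time at which the sum of the $f_t$ since the start of the phase has roughness at least $\nu/2$ at $y$. Set $T(y)=0$ if the stencil leaves $\mathcal C$, and $T(y)=\infty$ if there is no such time. Call $y_0$ *lucky* if $T(y_0)$ is at least a fixed median of $T$ on $\mu+Q$. This has probability at least $1/2$.

Suppose $y_0$ is lucky, rule 4 ends the phase and the target is the whole phase. With probability at least $1/2$, either the stencil at $y'$ leaves $\mathcal C$ or its roughness is at least $\nu/2$. In the latter case, the inequality of Lemma 6 forces $\|\nabla_\sigma\phi_I(y')\|\ge4$.

**Step 5: Number of phases.** Define the reward of phase $j$ as
$$S_j=\min\Big(2\kappa^2,\ \tfrac L8\|\hat G\|^2+\tfrac L4\beta N+\kappa^2\mathbf 1\{\text{a cut is output}\}\Big).$$
A phase that outputs a cut, ends by rule 2 or has at least $D/2$ sloped blocks has $S_j\ge cL\kappa^3$. If there are at least $D/2$ curved blocks, Step 4 gives a cut with probability at least $c/L^2$. If rule 4 applies and $y_0$ is lucky, it gives a cut with probability at least $c/L$.

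Credit the phase in which the game ends with an extra $L\kappa^3$. Each phase then has conditional expected reward at least $cL\kappa^3$, since failures of the whp events contribute negligibly. By Azuma's inequality, if $J$ phases are completed before the game ends, then whp
$$\sum_jS_j\ge cJL\kappa^3=cDL^2.$$

Let $\Psi_j=\log\int e^{-F_j}$, computed in the original coordinates. Step 1 gives
$$|\langle\hat G,\mu\rangle|\le\|G\|\|\mu-y_0\|+4D\nu=O(\kappa^3).$$
By Lemma 5(b), $\Psi_{j+1}-\Psi_j\le-cS_j+O(\sqrt L\kappa^3)$. As $\Psi_1\le DL$, completing $J$ phases would force $\Psi_{J+1}\le-cDL^2$.

On the other hand, (10) shows that $F_{J+1}$ is polynomially bounded on the comparators. Integrating over the cone spanned by $(0,1)$ and the $(e_i/2,1)$, and using sublinearity, gives $\Psi_{J+1}\ge-DL$. This is a contradiction.

Thus there are at most $J=\tilde O(d)$ phases. Each uses $O(DL)$ points and at most two separations. The regret bound is (10) with $x=x_\star$. ∎

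## 9 Discussion

**Submodular minimisation.** Threshold rounding for the Lovász extension turns each point of $[0,1]^d$ into one of at most $d+1$ sets. Theorem 1 therefore gives $\tilde O(d^{1.5}\sqrt n)$ regret for oblivious bandit submodular minimisation while playing only $\tilde O(d^4)$ distinct sets.

**Limitations.** Both proofs need the losses to be independent of the sampled points. The logarithmic factors are large. Although few actions are used, the algorithms may switch between them in most rounds.

**Open question.** We do not know whether one algorithm can have regret $\tilde O(d^{1.5}\sqrt n)$ with $\tilde O(d^2)$ distinct actions.

## Appendix A Proof of Lemma 3

We may assume that $\phi$ is finite and Lipschitz. Indeed, its infimal convolution with $N\|\cdot\|$ is sublinear and Lipschitz for large $N$, and increases to $\phi$ almost everywhere. All the expectations below converge by domination. Note that (2) gives $\mathbb Eh\in[1/2,2]$ and $\mathbb Eh^2=O(1)$.

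*(a)* The Brascamp–Lieb inequality says that a log-concave reweighting of the standard Gaussian has covariance at most $I$. This gives the bounds on $H$. For a unit vector $v$, Hölder's inequality gives
$$|\mathbb E[(h-1)\langle W,v\rangle]|=O(\zeta^{3/4}+\theta^{3/2}),$$
which bounds $g$.

*(b)* Below, $\phi$ and $\nabla\phi$ are evaluated at $\mu+W$. Integration by parts gives
$$\mathbb E_q\nabla\phi=g,\qquad\mathbb E_q\langle\nabla\phi,W\rangle=\operatorname{tr}H-\|g\|^2.$$
By (1), it follows that
$$\langle g,\mu\rangle+2\operatorname{tr}H\ge\mathbb E_q\phi+\operatorname{tr}H.$$
The negative part of $\phi$ contributes $O(\theta^{3/2})$, because $(h\log h)_+\le h(h-1)_+$.

Suppose first that $\mathbb P(\phi>\zeta/4)\ge0.1$. Since $\mathbb P(\phi>1)=O(\theta)$, we have $\mathbb E[h\phi_+]\ge c\zeta$, and the claim follows.

Otherwise the closed convex set $\{w:\phi(\mu+w)\le\zeta/4\}$ has Gaussian measure above $0.9$. It contains the unit ball, since otherwise it would lie in a halfspace of measure below $0.85$. Apply the tangent inequality at $\mu+W$ to the point of this ball in the direction of $\nabla\phi$:
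$$\langle\nabla\phi,W\rangle\ge\phi+\|\nabla\phi\|-\zeta/4.$$
The Gaussian $L^1$ Poincaré inequality [Pisier, 1986] gives
$$\sqrt{\pi/2}\;\mathbb E\|\nabla h\|\ge\mathbb E|h-\mathbb Eh|=2\,\mathbb E(h-\mathbb Eh)_+\ge1.8\big(3\zeta/4-O(\theta^{3/2})\big).$$
Hence $\mathbb E_q\|\nabla\phi\|\ge\zeta/2-O(\theta^{3/2})$, and so $\operatorname{tr}H\ge\zeta/4-O(\theta^{3/2})$.

*(c)* Let $w=\langle W,v\rangle$, $\bar w=\mathbb E_qw$ and $\psi(w)=(1+\alpha(w-\bar w))_+$. By (1) and integration by parts,
$$\phi(v)\,\mathbb E_q\psi\ge\mathbb E_q[\psi\langle\nabla\phi,v\rangle]=\mathbb E_q[\psi'-w\psi].$$
Without the positive part, $\mathbb E_q\psi$ would equal $1$, and the right side would equal $\langle g,v\rangle+\alpha v^\top Hv$, which is $O(1)$. The positive part matters only when $w<\bar w-L$. By Hölder's inequality, it changes both expectations by $O(e^{-cL^2})$. Divide by $\mathbb E_q\psi$. ∎

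## Appendix B Proof of Lemma 4

Since $\eta\ge L\|B^\top e\|$, whp every $\eta_i$ lies in $[\eta/2,2\eta]$. We first treat type III, numbering its rounds $1,\dots,\tau$.

Generate in advance all labels, and an independent bit for each round and each arm in $K$. Use them to continue $N_{t,i}$ and $\hat r_{t,i}$ after retirement. Let $r_t$ be the function $r$ formed from the first $t$ rounds. Write $\ell_{t,i}=\ell_t(x_i)$, and let $\bar\ell_t$ be the mean loss under the distribution of Exp3.P.

**Step 1: Noise and loss.** Put $\Delta=\sqrt{n_0L/p}$, so that $\eta\Delta\le L^{-4.5}$. By Bernstein's and Azuma's inequalities, whp for all $t$ and all arms in $K$,
$$\frac{N_{t,i}}p=\sum_{s\le t}\ell_{s,i}+O(\Delta),\quad\sum_{s\le t}\xi_s\ell_{s,i}=\sum_{s\le t}\ell_{s,i}+O(\Delta),\quad\frac{N_{t,0}}{p_0}=\sum_{s\le t}\bar\ell_s+O(\Delta).$$
Expanding the logarithm in $\hat r$ costs $O(N_{t,i}\eta_i^2/p^2)=O(\gamma^2)$. Hence
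$$\hat r_{t,i}=r_t(Z_i)+O(L^{-4}).\tag{11}$$

Exp3.P has regret $O(\sqrt{n_0kL})=O(\Delta)$ whp [Auer et al., 2002]. This holds at all intermediate times by padding with zero losses and a union bound. So every scout has $r_t(Z_i)\ge-3\theta^3$.

The learner's conditional mean loss is $\bar\ell_t+p\sum_{i\text{ active}}(\ell_{t,i}-\bar\ell_t)$. At the end of its last active round, arm $i$ has $\hat r_i\le L+1$. Its terms $\ell_{t,i}-\bar\ell_t$ therefore sum to at most $O(L/\eta)$. The total loss is whp at most
$$N_0/p_0+O(\Delta+\gamma L/\eta)\le b.$$

**Step 2: Scouts.** Condition on the labels. For each $s\le t$, the functions $r_t$ and $r_t-r_s$, taken to be infinite outside $\mathcal C$, are determined by one integer count. They therefore belong to a family of convex functions that has polynomial size and is independent of the arms. By Hoeffding's inequality, whp the scout averages used below are within $\theta^3$ of their expectations throughout this family.

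The average score never exceeds $2\theta$, because a round raises only one score. So at every time at least $99\%$ of the scouts have $|r_t(Z_i)|\le201\theta$. For an independent arm $Z$, each of $|r_t(Z)|$ and $|(r_t-r_s)(Z)|$ is thus at most $402\theta$ with probability at least $0.9$. By Lemma 7 below, either function $\varphi$ satisfies
$$\mathbb P(\varphi(Z)\le-y)\le e^{-cL^2y^2}\qquad\text{for }y\ge1.\tag{12}$$
Take a union bound over the members of the family that satisfy (12). Whp no arm has $r_t(Z_i)\le-1$ or $(r_t-r_s)(Z_i)\le-1$. In particular, every retired arm has $r(Z_i)\ge L-2$.

Each scout's final score is therefore $\min(1,r(Z_i)_+)+O(L^{-4})$. Since
$$\tfrac12\min(1,r_+)\le(1-e^{-r})_+\le\min(1,r_+),$$
the bounds on $\zeta$ follow. No scout has $r(Z_i)<-3\theta^3$, so $\mathbb P(r(Z)<-3\theta^3)\le\theta^3$. With (12), this gives $\mathbb E(h-1)_+^2=O(\theta^3)$.

**Step 3: Surveyors.** Let $\mathcal G$ contain the past, the scouts and their bits, the run of Exp3.P, and the labels with all surveyor labels merged into one. Then $\tau$ and $r$ are $\mathcal G$-measurable. Given $\mathcal G$, the surveyors' $W_i$ are independent Gaussians and the merged labels are independent and uniform. We work on the $\mathcal G$-measurable event that $r$ satisfies (2) and (12), and set $X=0$ otherwise.

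Let $w=\langle W,v\rangle$ and $\bar w=\mathbb E_qw$. Let $\psi$ be one of
$$1,\qquad w-\bar w,\qquad(w-\bar w)^2-\mathrm{Var}_q(w).$$
Define $a_i=h(W_i)\psi(W_i)$ if $h(W_i)\le3$, $|\langle W_i,v\rangle|\le\sqrt L$ and $\eta_i\in[\eta/2,2\eta]$. Otherwise set $a_i=0$, which whp never happens. The $a_i$ are conditionally independent and bounded by $O(L)$. By Hölder's inequality, their mean is $\mathbb E[h\psi]+O(\lambda)$.

Given $\mathcal G$ and the surveyors, for each $i$ with $a_i\ne0$ the process
$$M_{t,i}=\frac{(1-\eta_i/p)^{N_{t,i}}}{\prod_{s\le t}(1-\eta_i\xi_s\ell_{s,i})}$$
is a martingale starting at $1$. Since $\bar\eta^2n_0/\gamma^2=p$,
$$e^{-\hat r_{t,i}}=e^{-r_t(Z_i)}M_{t,i}(1+O(p)).$$
Stop all these martingales if one exceeds $2$, which by (11) whp does not happen. Retirement changes a weight by $O(e^{-L})$. Thus whp
$$U_\psi:=\frac1m\sum_i\hat h_i\psi(W_i)=\mathbb E[h\psi]+X_\psi+O(\lambda),$$
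where
$$X_\psi=\frac1m\sum_i(a_i-\mathbb E[a_i\mid\mathcal G])+\frac1m\sum_ia_i(M_{\tau,i}-1).$$
The first sum has variance proxy $O(L^2/m)$. The second is a martingale in time with increments $O(L\eta/\gamma)$, so its variance proxy is $O(L^2p)$. Both are $O(\lambda/L)$. In particular, whp $|X_\psi|=O(\sqrt\lambda)$.

When $\mathbb E_q\psi=0$, the weighted sample mean of $\psi$ is therefore
$$\hat{\mathbb E}\psi=U_\psi/U_1=X_\psi/\mathbb Eh+O(\lambda).$$
The representation in (c) follows from
$$\langle\hat g-g,v\rangle=-\hat{\mathbb E}[w-\bar w],$$
$$v^\top(\hat H-H)v=-\hat{\mathbb E}\big[(w-\bar w)^2-\mathrm{Var}_q(w)\big]+\big(\hat{\mathbb E}[w-\bar w]\big)^2.$$
Finally, the normalised weights are $O(1/m)$, and whp $\|\frac1m\sum_iW_iW_i^\top\|=O(1)$. Hence $\|\hat H\|=O(1)$.

**Step 4: Type II.** Here $h$ is an indicator. Let $\pi$ be the Minkowski functional of $K$. The Dvoretzky–Kiefer–Wolfowitz inequality for the values $\pi(x_i)$ gives $\zeta=\theta+O(\theta^3)$. Step 3 applies with $M_{t,i}=1$.

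Whp $\pi(x_i)\le\|x_i\|\le e^L$. Given the first $d$ coordinates of $Z_i$, the last is Gaussian with standard deviation at least $e^{-L/4}$. Confining $\pi(x_i)\ge1$ to an interval of length $s$ confines $\eta_i\in(0,1]$ to an interval of length at most $s$. So whp the scout values above $1$ are separated by at least $e^{-L}$, and bisection takes $O(L)$ steps. ∎

## Appendix C Technical lemmas

**Proof of Lemma 5.** Let $Z$ have density proportional to $e^{-F}$. Subadditivity gives $\mathbb E\varphi(Z+z)\le e^{F(z)}\mathbb E\varphi(Z)$ for $\varphi\ge0$. Taking $\varphi(y)=\langle z,y-\mu\rangle^2$ yields $1+\|z\|^2\le e^{F(z)}$. Scale $z$ so that $F(z)=1$ to obtain the first claim of (a). The second follows from $F(\mu)\le\mathbb EF(Z)=D$.

For (b), let $\Delta$ be the increment of $F$. Then $|\Delta|\le2sF$, so positivity is preserved. By Borell's lemma, a centred log-concave real variable of variance one has subexponential norm $O(1)$ and mean absolute value at least $c$. Since $\chi$ is $1$-Lipschitz, $\Delta(Z)-\mathbb E\Delta(Z)$ has subexponential norm $O(s)$. Therefore
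$$\log\mathbb Ee^{-\Delta(Z)}\le-\mathbb E\Delta(Z)+O(s^2).$$
Finally, $\chi(u)=\frac34u+\frac14|u|$ is increasing, so
$$\mathbb E\chi(\langle a,Z\rangle)\ge\tfrac14\mathbb E|\langle a,Z-\mu\rangle|-\|a\|/L\ge c\|a\|.\qquad∎$$

**Proof of Lemma 6.** Fix all coordinates except the $i$th. Let $\psi_i(s)$ be the inverse hyperbolic sine of the forward difference quotient at position $s$. It is nondecreasing on the interval where it is defined, and takes values in $[-L,L]$. Extend it to $\mathbb R$ with these properties. The function $\delta_i(s)=\psi_i(s)-\psi_i(s-\sigma)$ is nonnegative with integral at most $2L\sigma$. Evaluating at $y'$ gives
$$\mathbb E\sum_i\delta_i\le D^2L\sigma/\kappa^2=\nu/L^3.$$
With probability at least $0.9$, the sum is at most $10\nu/L^3$. If the stencil is in the domain, the mean value theorem for $\sinh$ shows that the $i$th forward and backward quotients differ by at most $2\delta_i(1+\|\nabla_\sigma\phi(y')\|)$. Sum over $i$. ∎

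**Lemma 7.** *Let $Z$ be Gaussian, $a>0$, and $\varphi$ convex with values in $(-\infty,\infty]$. If $\mathbb P(|\varphi(Z)|\le a)\ge0.9$, then $\mathbb P(\varphi(Z)\le-sa)\le e^{-s^2/8}$ for $s\ge2$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. By Ehrhard's inequality [1983], $G(t)=\Phi^{-1}(\mathbb P(\varphi(Z)\le t))$ is concave. We have $G(a)\ge1$ and $G(-2a)\le-1$. Hence $G(-sa)\le-1-\frac23(s-2)\le-s/2$. ∎

## References

- J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. STOC, 2017.
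- A. Ehrhard. Symétrisation dans l'espace de Gauss. Math. Scand., 1983.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.
- J. Grand-Clément, J. Kwon and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
- E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
- L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- S. Ito et al. Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS, 2019.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
- T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
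- G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
- H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
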